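\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}

\title{Uniform Approximation of Analytic Functions\\ with Boolean Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many Boolean gates are needed to approximate analytic functions in the uniform norm. This is the analytic case of a problem that goes back to Kolmogorov's 1962 congress address. We prove constructively that every function on $[0,1]^d$ with a bounded holomorphic extension to a fixed neighborhood of the cube is approximated to accuracy $2^{-n}$ by a circuit with $\cO(n^{d+1}/\log n)$ gates. This matches the counting lower bound, and it is less than the number of bits needed to describe the function. The proof uses a two-scale construction: a value is located on a coarse and on a fine scale, and both are computed for almost the price of one. The same argument applies any fixed $N\times N$ matrix modulo $q$ with $\cO(N^2\log q/\log N)$ gates whenever $\log q\le N^{\cO(1)}$, which extends Lupanov's optimal bound from $q=2$ to growing moduli.
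\end{abstract}

\section{Introduction}

The cost of approximating a function is usually measured by a number of parameters, neurons or arithmetic operations. Each of these units hides work that grows with the accuracy. In his address to the International Congress of 1962, Kolmogorov \cite{Kol} proposed a measure that accounts for this work. It is the least number $\cK_\epsilon(f)$ of Boolean gates in a circuit that reads binary digits of $x$ and returns $f(x)$ with error at most $\epsilon$. The problem is to find the worst-case order of $\cK_\epsilon$ on the classical function classes, the two basic examples being functions of finite smoothness and analytic functions.

A circuit with $S$ gates is described by $\cO(S\log S)$ bits. A class with metric entropy $H_\epsilon$ therefore requires at least of the order of $H_\epsilon/\log H_\epsilon$ gates. For finite smoothness this bound is attained, because each value of the function can be read from a short piece of its description. Analytic functions are different. Let $\epsilon=2^{-n}$ and $d=1$. The function is described by about $n$ Taylor coefficients with about $n$ digits each, and all of them enter a typical value. To reach the counting bound $n^2/\log n$, a circuit may spend only $\cO(n/\log n)$ gates per coefficient. That is too few for a single addition of $n$-digit numbers.

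In this paper we show that the counting bound is nevertheless the true order, in every dimension (Theorem \ref{thm:main}). Our proof resembles the construction by which Abdeljawad \cite{Abd}, building on Kohler and Langer \cite{KL}, approximates H\"older functions with Rectified Quadratic Unit (ReQU) networks. There, a cube of side about $M^{-2}$ is specified by a coarse cube of side about $M^{-1}$ and by an offset that does not depend on the coarse cube. The Taylor data of all $M^{2d}$ small cubes are stored in the connections between two groups of about $M^d$ neurons, and exact products combine the two scales.

We use a two-scale splitting twice. Applied to the exponents of a Taylor polynomial, it leaves few general multiplications and puts all the coefficients into one fixed matrix $C$. The main step is to apply it again, to the \emph{values} $Cy$. Modulo $q$, such a value is a point $\theta$ of a circle. It is known to accuracy $M^{-2}$ once $\theta$ and its rescaled offset $M\theta \bmod 1$ are known to accuracy about $M^{-1}$. The offset is produced by the same matrix, acting on $My$, and a matrix can be applied to two vectors with hardly more products than to one. Thus the number of digits carried by each product can be halved almost for free. After repeated halving, every product is needed to a constant number of digits only, and these are taken from a shared table.

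\subsection{Prior and Related Work}

The first estimates of $\cK_\epsilon$ for smooth and analytic classes are due to Kolmogorov and Ofman \cite{Kol,Ofm}. For finite smoothness, the order $H_\epsilon/\log H_\epsilon$ was established in work of Asarin \cite{Asa} and Makovoz \cite{Mak}; compare Lupanov's principle of local coding \cite{Lup65}. The entropy of the analytic class has order $n^{d+1}$ \cite{KT}, so our lower bound is classical, and we prove it only for completeness.

The standard upper bound for the analytic class is $\cO(n^d\,\mathsf M(n))$, where $\mathsf M(n)$ is the size of a circuit multiplying $n$-digit integers. It comes from Horner's rule and has improved with integer multiplication \cite{SS,HH}. Even a multiplier of linear size would leave a gap of $\log n$. To the best of our knowledge, the order of $\cK_\epsilon$ for analytic classes has remained undetermined, also for $d=1$. Table \ref{tab} compares the bounds.

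\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
 & Number of gates\\ \hline
Counting bound \cite{Kol,Ofm,KT} & $\Omega(n^{d+1}/\log n)$\\ \hline
Horner's rule, school multiplication & $\cO(n^{d+2})$\\ \hline
Horner's rule, Sch\"onhage and Strassen \cite{SS} & $\cO(n^{d+1}\log n\log\log n)$\\ \hline
Horner's rule, Harvey and van der Hoeven \cite{HH} & $\cO(n^{d+1}\log n)$\\ \hline
Theorem \ref{thm:main} & $\cO(n^{d+1}/\log n)$\\ \hline
\end{tabular}
\caption{Circuit size for analytic functions of $d$ variables at accuracy $2^{-n}$.}
\label{tab}
\end{table}

Special functions such as the exponential can be computed much faster \cite{Bre}, by identities that a general analytic function does not satisfy. Neural network approximation of analytic functions is studied, for example, in \cite{OSZ,LSW}. Those results count real weights or neurons, and not operations on digits.

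For linear maps, Lupanov \cite{Lup56} showed that $\cO(N^2/\log N)$ additions suffice to apply a fixed $N\times N$ matrix of zeros and ones. For entries in $\{0,\dots,q-1\}$ with $q\le N^{\cO(1)}$, the methods of Savage \cite{Sav} and Pippenger \cite{Pip} give $\cO(N^2\log q/\log N)$ additions. Modulo $q$, each addition costs about $\log q$ gates. This is the factor that we remove. Chinese remaindering lowers it by passing to smaller moduli, but boundedly many residue classes cannot determine a long integer sum, so the moduli still have to grow.

Several ingredients of our proof are known. The splitting of exponents into two scales is the scheme of Paterson and Stockmeyer \cite{PS}. That an $N\times N$ matrix can be multiplied by two vectors with $N^2+o(N^2)$ products follows from Brockett and Dobkin \cite{BD}, after Hopcroft and Kerr \cite{HK}. We need an explicit version whose output coefficients are $0,\pm1$, and we derive one in Lemma \ref{lem:pair}. Its cancellation resembles Uhlig's mass production \cite{Uhl}, and its indexing by subsets is that of the caching scheme of Maddah-Ali and Niesen \cite{MN}. Recovering a point of the circle from rough values of its multiples is familiar from Kitaev's phase estimation \cite{Kit}. Con and Tamo \cite{CT} use partial information of a similar kind to repair codes over prime fields. What we believe to be new is the recursion that combines these tools to bring the precision of every product down to a constant.

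\subsection{Contributions}

We obtain two main results.
\begin{itemize}
\item We prove that the worst-case circuit complexity of bounded analytic functions of $d$ variables has exact order $n^{d+1}/\log n$ (Theorem \ref{thm:main}). The method also gives the exact order for entire functions of given order and type (Corollary \ref{cor:entire}).
\item We apply a fixed matrix, modulo $q$ or over the integers, with a number of gates proportional to its number of digits divided by $\log N$ (Theorem \ref{thm:linear}). For $q\le N^{\cO(1)}$ this is at most a constant number of gates per entry. An optimal bound for polynomials over prime fields follows (Corollary \ref{cor:field}).
\end{itemize}
All upper bounds are explicit constructions. As Kolmogorov's definition allows, the wiring depends on the function, so we make no claim about the running time of a program that must read the coefficients. Our constants are large, and we do not determine the leading constant of $\cK_\epsilon$.

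\subsection{Notation}

Logarithms are to base $2$. For an accuracy $\epsilon$ we always write $n=\lceil\log(1/\epsilon)\rceil$. We use the multi-index notation $|\alpha|=\sum_i\alpha_i$ and $\xi^\alpha=\prod_i\xi_i^{\alpha_i}$, and $\|f\|_\infty$ is the supremum of $|f|$ on $[0,1)^d$. Subscripts in $\cO_A(\cdot)$ show what the implied constant may depend on.

Let $\Z_q=\Z/q\Z$ and $\T=\R/\Z$, and let $\|\theta\|$ be the distance from $\theta\in\T$ to $0$. We write $\T_\beta=2^{-\beta}\Z/\Z$ for the subgroup of points with $\beta$ binary digits. The map $z\mapsto z/q$ is an additive homomorphism from $\Z_q$ to $\T$.

\subsection{Outline}

Section \ref{sec:prelim} introduces the function classes and the circuit model. Section \ref{sec:main} states the main theorem, builds circuits for linear maps and polynomials, and ends with the proof of the theorem. Its lemmas are proved in Appendix \ref{app:proofs}. Appendix \ref{app:more} contains further optimal bounds.

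\section{Preliminaries}\label{sec:prelim}

\subsection{Bounded analytic functions}

Let $G\subset\C^d$ be a bounded open set containing $[0,1]^d$, and let $R>0$. The class $\cA^R(G)$ consists of all functions $f:[0,1]^d\to\R$ that extend to a holomorphic function on $G$ bounded in modulus by $R$.

Fix an integer $k_0\ge0$ such that the closed polydisc of radius $2^{1-k_0}$ around every point of $[0,1]^d$ lies in $G$. For $f\in\cA^R(G)$ and $x_0\in[0,1]^d$, Cauchy's inequalities give
\begin{equation}\label{eq:cauchy}
|\partial_if(x_0)|\le R\,2^{k_0-1},\qquad
f(x_0+2^{-k_0}\xi)=\sum_\alpha c_\alpha\xi^\alpha
\quad\text{with}\quad |c_\alpha|\le R\,2^{-|\alpha|}.
\end{equation}
The coefficients $c_\alpha$ are real, and the expansion is valid for $\xi\in[0,1]^d$.

\subsection{Mathematical definitions of Boolean circuits}

\begin{definition}
A \emph{circuit} is a finite sequence of gates. Each gate applies a Boolean function of two arguments to input bits, constants or earlier gates. Each output is an input bit, a constant or a gate. The \emph{size} of the circuit is its number of gates.
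\end{definition}

Integers and dyadic rationals are written with a sign and binary digits in fixed places. Elements of $\Z_q$ are written as integers in $\{0,\dots,q-1\}$. Nothing is required on inputs that are not valid encodings.

\begin{definition}
Consider a circuit that reads a fixed number of leading binary digits of each coordinate of $x\in[0,1)^d$ and returns a dyadic rational $\Phi(x)$. We let $\cK_\epsilon(f)$ be the least size of such a circuit with $\|\Phi-f\|_\infty\le\epsilon$. For a class $\cF$ we put $\cK_\epsilon(\cF)=\sup_{f\in\cF}\cK_\epsilon(f)$.
\end{definition}

We use the following standard facts; see \cite{SS,BM} and \cite[Chapters 8--10]{GG}, and \cite{PF} for the passage from algorithms to circuits.

\begin{lemma}\label{lem:arith}
Let $b\ge2$. Addition, subtraction and comparison of $b$-digit integers have circuits of size $\cO(b)$. Multiplication and division with remainder have circuits of size $\cO(b\log^c b)$ for an absolute constant $c$, and in particular of size $\cO(b^2)$. For fixed distinct primes whose product has at most $b$ digits, size $\cO(b\log^cb)$ also suffices to compute all residues of a $b$-digit integer, and to recover an integer modulo the product from its residues.
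\end{lemma}

Lower bounds come from Shannon's counting argument \cite{Sha}. There are at most $(16(S+u+2)^2)^S(S+u+2)^v$ circuits with $S$ gates, $u$ inputs and $v$ outputs, and smaller circuits can be padded to size $S$. Hence, if circuits of size at most $S$ compute $2^H$ different maps, then
\begin{equation}\label{eq:count}
H\le(2S+v)\log\bigl(4(S+u+2)\bigr).
\end{equation}

\section{Approximation of analytic functions by Boolean circuits}\label{sec:main}

This section is devoted to the following result.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $R>0$, and let $G\subset\C^d$ be a bounded open set containing $[0,1]^d$. There are constants $c_1,c_2,\epsilon_0>0$, depending only on $d$, $G$ and $R$, such that for $0<\epsilon\le\epsilon_0$ and $n=\lceil\log(1/\epsilon)\rceil$,
\[
c_1\,\frac{n^{d+1}}{\log n}\;\le\;\cK_\epsilon\bigl(\cA^R(G)\bigr)\;\le\;c_2\,\frac{n^{d+1}}{\log n}.
\]
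\end{theorem}

\begin{corollary}[Functions of One Variable]
For $d=1$ and $\epsilon\to0$,
\[
\cK_\epsilon\bigl(\cA^R(G)\bigr)=\Theta\!\left(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\right).
\]
\end{corollary}

\begin{remark}[Error Rate and ReQU Networks]
Equivalently, the best worst-case error with $S$ gates is $\exp(-\Theta((S\log S)^{1/(d+1)}))$. On bits $u,v$, the ReQU neuron $\max(0,1-u-v)^2$ is a NOR gate. The same rate is therefore attained, from digits to digits, by ReQU networks with skip connections and $\cO(S)$ nonzero weights, all equal to $\pm1$, whose neurons take only the values $0$ and $1$.
\end{remark}

Most of the work goes into applying a fixed matrix modulo $q$. We carry only rough information about intermediate residues, in the following sense.

\begin{definition}
A \emph{$\beta$-digit position} of $z\in\Z_q$ is any $a\in\T_\beta$ with $\|a-z/q\|\le2^{-\beta}$.
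\end{definition}

A residue may have several positions. Because of this overlap, points near the boundary of a cell need no special treatment. The first lemma joins a coarse and a fine scale.

\begin{lemma}\label{lem:scales}
Let $1\le\mu\le\beta$ be integers and $M=2^\mu$. There is a circuit of size $\cO(\beta)$ that maps $a,a'\in\T_\beta$ to $a''\in\T_{2\mu}$ such that, for every $\theta\in\T$,
\[
\|a-\theta\|\le\frac1{4M}\quad\text{and}\quad\|a'-M\theta\|\le\frac1{4M}
\qquad\Longrightarrow\qquad\|a''-\theta\|\le\frac1{M^2}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:scales}.
\end{proof}

Used alone, Lemma \ref{lem:scales} halves the precision but doubles the number of products. The next lemma avoids the doubling. Its outputs are signed sums of the products, so errors in the products are amplified at most by their number. By an \emph{integer form} we mean a linear form with integer coefficients.

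\begin{lemma}\label{lem:pair}
Let $t\ge2$ be an integer, $K=t^2$, $L=\binom Kt$ and $Q=\lfloor(1+5/t)KL\rfloor$. There are integer forms $\gamma_1,\dots,\gamma_Q$ in the entries of a $K\times L$ matrix $C$, integer forms $\lambda_1,\dots,\lambda_Q$ in the entries of two vectors $u,v$ of length $L$, and numbers $\sigma_{ir},\sigma'_{ir}\in\{0,1,-1\}$, such that for $1\le i\le K$,
\[
(Cu)_i=\sum_{r=1}^Q\sigma_{ir}\,\gamma_r(C)\lambda_r(u,v),\qquad
(Cv)_i=\sum_{r=1}^Q\sigma'_{ir}\,\gamma_r(C)\lambda_r(u,v).
\]
These identities hold over every ring. They remain valid when the entries of $C$ are matrices of a common format and the entries of $u,v$ are vectors of the matching length.
\end{lemma}
\begin{proof}
See Appendix \ref{app:pair}.
\end{proof}

We now fix the parameters of the recursion. For $j\ge1$, let $K_j,L_j,Q_j$ be the numbers of Lemma \ref{lem:pair} for $t=(j+1)^2$, and put
\[
m_j=K_1\cdots K_j,\qquad \ell_j=L_1\cdots L_j,\qquad P_j=Q_1\cdots Q_j,
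\]
with $m_0=\ell_0=P_0=1$. We have $\sum_{j\ge1}5/(j+1)^2<4$ and $16\le L_j\le K_j^{(j+1)^2}$. Therefore
\begin{equation}\label{eq:sizes}
m_j\ell_j\le P_j\le e^4m_j\ell_j,\qquad \ell_j\ge16^j,\qquad
\log Q_j=\cO(j^3),\qquad \log P_j=\cO(j^4).
\end{equation}
Let $\rho_j=\lceil\log Q_j\rceil+2$. The series $\sum_{j\ge1}2^{1-j}\rho_j$ converges. We fix an integer $\beta_0$ that exceeds its sum by at least $2$, and define
\begin{equation}\label{eq:beta}
\beta_j=2(\beta_{j-1}-\rho_j),\qquad j\ge1.
\end{equation}
Thus $\beta_0$ is an absolute constant. Since $2^{-j}\beta_j=\beta_0-\sum_{i\le j}2^{1-i}\rho_i$, we get
\begin{equation}\label{eq:betabounds}
2^{j+1}\le\beta_j\le2^j\beta_0.
\end{equation}

Let $s\ge1$. We regard a matrix $C\in\Z_q^{m_j\times s\ell_j}$ as an $m_j\times\ell_j$ array whose entries are rows of length $s$. Likewise, $y\in\Z_q^{s\ell_j}$ has $\ell_j$ entries that are columns of length $s$. For integer forms $\gamma,\lambda$ in these entries, $\gamma(C)\lambda(y)$ is then a single residue.

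\begin{lemma}\label{lem:decoder}
For every $j\ge0$ there are integer forms $\gamma_r$ in $m_j\ell_j$ variables, integer forms $\lambda_r$ in $\ell_j$ variables $(1\le r\le P_j)$, and a circuit $\Delta_j$ with the following property. Let $q\ge2$, $s\ge1$, $C\in\Z_q^{m_j\times s\ell_j}$ and $y\in\Z_q^{s\ell_j}$. Given any $\beta_0$-digit positions of the $P_j$ residues $\gamma_r(C)\lambda_r(y)$, the circuit $\Delta_j$ returns $\beta_j$-digit positions of the $m_j$ entries of $Cy$. The size of $\Delta_j$ is $\cO(P_j)$, with an absolute constant.
\end{lemma}
\begin{proof}
See Appendix \ref{app:decoder}.
\end{proof}

Neither $\Delta_j$ nor the forms $\lambda_r$ depend on $C$. The matrix will enter only through the choice of the wires that feed $\Delta_j$.

\begin{theorem}\label{thm:linear}
Let $A\ge1$ and $N\ge2$.
\begin{enumerate}
\item[(a)] If $q\ge2$ and $\log q\le N^A$, then for every $C\in\Z_q^{N\times N}$ the map $y\mapsto Cy$ on $\Z_q^N$ has a circuit of size $\cO_A(N^2\log q/\log N)$.
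\item[(b)] Let $b$ be an integer with $\log N\le b\le N^A$, and let $C\in\Z^{N\times N}$ have entries of modulus at most $2^b$. The map $y\mapsto Cy$ on integer vectors with entries of modulus at most $2^b$ has a circuit of size $\cO_A(N^2b/\log N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $N$ is large in terms of $A$, since only finitely many maps are left otherwise.

\medskip\noindent\emph{Step 1: part (a) for $q\le N^A$.} Put
\[
b=\lceil\log q\rceil,\qquad s=\lceil(\log N)/b\rceil,\qquad J=\lceil\log b\rceil+1.
\]
Then $\log N\le sb\le(A+2)\log N$. By \eqref{eq:sizes} and \eqref{eq:betabounds},
\begin{equation}\label{eq:J}
b+2\le\beta_J\le4\beta_0b,\qquad \ell_J\ge b^2,\qquad m_J\ell_J\le P_J=N^{o(1)}.
\end{equation}
The last estimate is uniform in $q$, because $J=\cO_A(\log\log N)$. In particular $m_J\le N$ and $s\ell_J\le N$. We pad $C$ and $y$ with zeros and cut $C$ into blocks of format $m_J\times s\ell_J$. The number of blocks is at most
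\begin{equation}\label{eq:blocks}
\frac{4N^2}{s\,m_J\ell_J}.
\end{equation}
Let $\gamma_r,\lambda_r$ be the forms of Lemma \ref{lem:decoder} for $j=J$.

We first build the tables. A row $g\in\Z_q^s$ is written with $sb$ digits. Divide the digit places into $h=\cO_A(1)$ groups of at most $\frac12\log N$ places. Let $E$ be the set of rows whose nonzero digits lie in a single group. Then $|E|\le h\sqrt N$, and every row is a sum of $h$ elements of $E$. Put $\beta^*=\beta_0+1+\lceil\log h\rceil$.

For each block column, let $y'$ be the corresponding part of $y$. We compute exactly all vectors $\lambda_r(y')$, and then all residues
\[
z=g\,\lambda_r(y'),\qquad g\in E,\quad 1\le r\le P_J.
\]
The table entry for $(g,r)$ consists of the first $\beta^*$ binary digits of $z/q$. The coefficients of $\lambda_r$ can be reduced modulo $q$ in advance, so one block column costs
\[
\cO_A\bigl(P_J(\ell_J+|E|)\,sb^2\bigr)=N^{1/2+o(1)}
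\]
gates. All tables together cost $N^{3/2+o(1)}$ gates.

Now consider one block $C'$ in this block column. For each $r$, the row $\gamma_r(C')$ is a constant, which we write as $g_1+\dots+g_h$ with $g_i\in E$. We add the table entries for $(g_1,r),\dots,(g_h,r)$ modulo $1$ and round to a nearest point of $\T_{\beta_0}$. The error is at most $h2^{-\beta^*}+2^{-\beta_0-1}\le2^{-\beta_0}$. So $\cO_A(1)$ gates give a $\beta_0$-digit position of $\gamma_r(C')\lambda_r(y')$. Selecting the entries costs no gates, because the $g_i$ do not depend on $y$.

A copy of $\Delta_J$ turns these positions into $\beta_J$-digit positions of the entries of $C'y'$. If $a\in[0,1)$ is such a position of an entry $z$, then $\|a-z/q\|\le1/(4q)$ by \eqref{eq:J}. Hence $z$ is the integer nearest to $qa$, taken modulo $q$. With $\cO(b^2)$ gates we recover $z$ and add it modulo $q$ to the sum for its row. By \eqref{eq:sizes} and \eqref{eq:J}, the block costs
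\[
\cO_A(P_J+m_Jb^2)=\cO_A(m_J\ell_J)
\]
gates. In view of \eqref{eq:blocks}, the whole circuit has size
\[
\cO_A(N^2/s)+N^{3/2+o(1)}=\cO_A(N^2\log q/\log N).
\]

\medskip\noindent\emph{Step 2: part (b).} The entries of $Cy$ have modulus at most $N4^b\le8^b$. Let $k=\lceil4b/\log N\rceil\le5b/\log N$, and take the $k$ smallest primes greater than $N$. Their product exceeds $16^b\ge2\cdot8^b$, so the residues of $Cy$ determine $Cy$. The $i$th prime is at most $i^2$ for $i\ge2$. Thus each of our primes is at most $(N+k)^2\le N^{2A+6}$, and their product has $\cO_A(b)$ digits.

By Lemma \ref{lem:arith}, reducing the $N$ inputs and reconstructing the $N$ outputs costs $\cO_A(Nb\log^cN)$ gates. By Step 1, with $2A+6$ in place of $A$, each prime costs $\cO_A(N^2)$ gates. The total is $\cO_A(N^2b/\log N)$.

\medskip\noindent\emph{Step 3: part (a) for $q>N^A$.} Here $b=\lceil\log q\rceil$ lies between $\log N$ and $N^{A+1}$. We compute $Cy$ over the integers by part (b), and reduce its entries modulo $q$ with $\cO_A(Nb\log^cN)$ further gates.
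\end{proof}

We return to Taylor polynomials. Every $\alpha\in\{0,\dots,M^2-1\}^d$ is uniquely the sum of a coarse corner $M\nu$ and an offset $\tau$, with $\nu,\tau\in\{0,\dots,M-1\}^d$. Hence
\begin{equation}\label{eq:twoscale}
p(\xi)=\sum_{\alpha\in\{0,\dots,M^2-1\}^d}c_\alpha\xi^\alpha
=\sum_\nu\xi^{M\nu}\Bigl(\sum_\tau c_{M\nu+\tau}\,\xi^\tau\Bigr).
\end{equation}
The inner sums apply a fixed $M^d\times M^d$ matrix, and only $\cO_d(M^d)$ other arithmetic operations are needed.

\begin{lemma}\label{lem:poly}
Let $A\ge1$, and let $M\ge2$ and $k$ be integers with $\log M\le k\le M^A$. Let $p$ be as in \eqref{eq:twoscale}, with real coefficients $|c_\alpha|\le2^k$. There is a circuit of size $\cO_{d,A}(M^{2d}k/\log M)$ that returns $p(\xi)$ with error at most $2^{-k}$ for every $\xi\in2^{-k}\Z^d\cap[0,1)^d$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

The last lemma is the classical counting bound. Let $T_i$ be the Chebyshev polynomial of degree $i$, and put $T_\alpha(x)=\prod_iT_{\alpha_i}(2x_i-1)$.

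\begin{lemma}\label{lem:lower}
Let $\cF$ be a uniformly bounded and uniformly Lipschitz class on $[0,1]^d$. There is $c>0$ such that the following holds for all sufficiently small $\epsilon$. If $D$ is an integer with $\log^2n\le D\le n$, and $\cF$ contains all polynomials
\begin{equation}\label{eq:packing}
\sum_{\alpha\in\{0,\dots,D-1\}^d}a_\alpha T_\alpha,\qquad 0\le a_\alpha\le2^{d+4-n/2},
\end{equation}
then $\cK_\epsilon(\cF)\ge cD^dn/\log n$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the upper bound. Let $f\in\cA^R(G)$, and put
\[
k=n+\bigl\lceil\log(1+dR+d2^dR)\bigr\rceil,\qquad M=\lceil\sqrt k\,\rceil.
\]
The circuit reads $k_0+k$ digits of each coordinate of $x$. They define a point $\bar x=x_0+2^{-k_0}\xi$, where $x_0$ is one of $2^{dk_0}$ corners and $\xi\in2^{-k}\Z^d\cap[0,1)^d$. By \eqref{eq:cauchy},
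\[
|f(x)-f(\bar x)|\le dR\,2^{-k}.
\]
Let $p_{x_0}$ be the part of the series in \eqref{eq:cauchy} in which all $\alpha_i<M^2$. Then
\[
|f(\bar x)-p_{x_0}(\xi)|\le R\sum_{\max_i\alpha_i\ge M^2}2^{-|\alpha|}
\le d2^dR\,2^{-M^2}\le d2^dR\,2^{-k}.
\]
Lemma \ref{lem:poly} applies with $A=2$. It evaluates $p_{x_0}(\xi)$ to within $2^{-k}$ using $\cO_d(k^{d+1}/\log k)$ gates. We do this for every corner and select the right result, according to the leading digits of $x$, with $\cO(k)$ more gates. The three errors add up to at most
\[
(1+dR+d2^dR)\,2^{-k}\le2^{-n}\le\epsilon.
\]
The number of corners is constant and $k=n+\cO(1)$, so the size is $\cO(n^{d+1}/\log n)$.

For the lower bound, note that $\cA^R(G)$ is uniformly Lipschitz by \eqref{eq:cauchy}. Let $B=1+2\sup_{z\in G}\max_i|2z_i-1|$. The Chebyshev recurrence gives $|T_\alpha|\le B^{|\alpha|}$ on $G$. Take $D=\lfloor n/(4d\log B)\rfloor$. On $G$, every polynomial \eqref{eq:packing} has modulus at most
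\[
D^d\,2^{d+4-n/2}B^{dD}\le n^d\,2^{d+4-n/4},
\]
which is at most $R$ for large $n$. Lemma \ref{lem:lower} now gives $\cK_\epsilon(\cA^R(G))\ge c_1n^{d+1}/\log n$.
\end{proof}

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:scales}}\label{app:scales}

Let $e$ be the representative of $a'-Ma$ in $[-1/2,1/2)$, and let $a''$ be a point of $\T_{2\mu}$ nearest to $a+e/M$. Multiplication and division by $M$ are shifts, and all numbers have $\cO(\beta)$ digits. So $\cO(\beta)$ gates suffice.

Write $\theta=a+\delta$ and $a'=M\theta+\delta'$ in $\T$, with real $\delta,\delta'$ of modulus at most $1/(4M)$. Then $a'-Ma=M\delta+\delta'$ in $\T$. Since $|M\delta+\delta'|\le\frac14+\frac18<\frac12$, we have $e=M\delta+\delta'$ as real numbers. It follows that $a+e/M=\theta+\delta'/M$ in $\T$, and
\[
\|a''-\theta\|\le\frac1{4M^2}+\frac1{2M^2}\le\frac1{M^2}.
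\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:pair}}\label{app:pair}

Index the rows of $C$ by $i\in\{1,\dots,K\}$, and its columns by the $t$-element subsets $X$ of $\{1,\dots,K\}$. For a subset $Y$ with $t+1$ elements and for $i\in Y$, abbreviate
\[
c_i^Y=c_{i,Y\setminus\{i\}},\qquad u_i^Y=u_{Y\setminus\{i\}},\qquad
v_i^Y=v_{Y\setminus\{i\}},\qquad w^Y=\sum_{k\in Y}v_k^Y.
\]
For each $Y$ we form the $t+2$ products
\[
\pi_0^Y=\Bigl(\sum_{k\in Y}c_k^Y\Bigr)w^Y,\qquad
\pi_i^Y=c_i^Y\bigl(u_i^Y-v_i^Y+w^Y\bigr)\quad(i\in Y).
\]
Expanding them gives, for $i\in Y$,
\begin{align}
\pi_i^Y&=c_i^Yu_i^Y+\sum_{k\in Y\setminus\{i\}}c_i^Yv_k^Y,\label{eq:first}\\
\pi_0^Y-\sum_{k\in Y\setminus\{i\}}\pi_k^Y
&=c_i^Yv_i^Y+\sum_{k\in Y\setminus\{i\}}\Bigl((c_i^Y+c_k^Y)v_k^Y-c_k^Yu_k^Y\Bigr).\label{eq:second}
\end{align}

Fix $i$ and sum over all $Y\ni i$. The set $Y\setminus\{i\}$ runs exactly once through the columns that do not contain $i$. So the first terms on the right of \eqref{eq:first} and \eqref{eq:second} give exactly the contributions of these columns to $(Cu)_i$ and $(Cv)_i$. Every other term involves an entry of $u$ or $v$ indexed by a set $Y\setminus\{k\}$ with $k\ne i$, and this set contains $i$. Collecting terms, we find integer forms $g^{(1)}_{iX},\dots,g^{(4)}_{iX}$ in the entries of $C$ with
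\begin{align*}
(Cu)_i&=\sum_{Y\ni i}\pi_i^Y+\sum_{X\ni i}\Bigl(g^{(1)}_{iX}(C)\,u_X+g^{(2)}_{iX}(C)\,v_X\Bigr),\\
(Cv)_i&=\sum_{Y\ni i}\Bigl(\pi_0^Y-\sum_{k\in Y\setminus\{i\}}\pi_k^Y\Bigr)
+\sum_{X\ni i}\Bigl(g^{(3)}_{iX}(C)\,u_X+g^{(4)}_{iX}(C)\,v_X\Bigr).
\end{align*}
We add these four products to our list for each of the $tL$ pairs $(i,X)$ with $i\in X$. In each of the two formulas, every member of the list occurs at most once, with coefficient $\pm1$. The length of the list is
\[
(t+2)\binom K{t+1}+4tL=\frac{t+2}{t+1}(K-t)L+\frac4tKL\le\Bigl(1+\frac5t\Bigr)KL.
\]
We pad it with zero products to length $Q$. Only the distributive laws were used, with the entries of $C$ always on the left, so the identities also hold for blocks. \qed

\subsection{Proof of Lemma \ref{lem:decoder}}\label{app:decoder}

We use induction on $j$. For $j=0$ both forms are the identity, and $\Delta_0$ returns its input.

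Let $j\ge1$, and put
\[
\mu=\beta_j/2=\beta_{j-1}-\rho_j,\qquad M=2^\mu.
\]
By \eqref{eq:beta} and \eqref{eq:betabounds}, $\mu$ is an integer with $1\le\mu\le\beta_{j-1}$. View $C$ as a $K_j\times L_j$ matrix of blocks of format $m_{j-1}\times s\ell_{j-1}$, and cut $y$ accordingly. Apply Lemma \ref{lem:pair} with
\[
u=y,\qquad v=My.
\]
This gives $Q_j$ products $C_ry_r$, where $C_r$ is a fixed integer combination of the blocks of $C$, and $y_r$ is a fixed integer combination of the blocks of $y$. Every block of $Cy$ and of $MCy$ is a combination of these products with coefficients $0,\pm1$.

We apply the induction hypothesis to each pair $(C_r,y_r)$. Composing the forms gives $Q_jP_{j-1}=P_j$ pairs of integer forms, which depend only on $j$. From $\beta_0$-digit positions of their products, $Q_j$ copies of $\Delta_{j-1}$ compute $\beta_{j-1}$-digit positions of all entries of all $C_ry_r$.

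Let $z$ be an entry of $Cy$, and put $\theta=z/q$. Both $z$ and $Mz$ are signed sums of at most $Q_j$ of these entries. We form the same signed sums of their positions, exactly, in the group $\T_{\beta_{j-1}}$, and call the results $a$ and $a'$. Since $z\mapsto z/q$ is a homomorphism,
\[
\max\bigl(\|a-\theta\|,\|a'-M\theta\|\bigr)\le Q_j2^{-\beta_{j-1}}
\le2^{\rho_j-2-\beta_{j-1}}=\frac1{4M}.
\]
Lemma \ref{lem:scales} now yields a position of $z$ with $2\mu=\beta_j$ digits. This defines $\Delta_j$, independently of $q$, $s$ and $C$.

It remains to bound the size $S_j$ of $\Delta_j$. Each of the $m_j$ entries needs at most $2Q_j$ additions or subtractions and one application of Lemma \ref{lem:scales}. Thus, for an absolute constant $c$,
\[
S_0=0,\qquad S_j\le Q_jS_{j-1}+c\,m_jQ_j\beta_{j-1}.
\]
Divide by $P_j=Q_jP_{j-1}$, and use $P_{j-1}\ge m_{j-1}\ell_{j-1}$ together with \eqref{eq:sizes} and \eqref{eq:betabounds}. We obtain
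\[
\frac{S_j}{P_j}-\frac{S_{j-1}}{P_{j-1}}\le\frac{cK_j\beta_{j-1}}{\ell_{j-1}}
\le c\beta_0\,\frac{(j+1)^4}{8^{\,j-1}}.
\]
The right side is summable in $j$, so $S_j=\cO(P_j)$. \qed

\subsection{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Put $N=M^d$ and $B=2k+\lceil\log(2dM^{2d+2})\rceil$. Since $\log M\le k$, we have $B=\cO_d(k)$.

We compute the monomials $\xi^\tau$, then the powers $\xi_i^M$, and then the monomials $\xi^{M\nu}$. Each new value is the product of two values already available, so at most $2N+d$ multiplications are needed. We round every product down to $B$ digits after the binary point, and denote the approximations of $\xi^\tau$ and $\xi^{M\nu}$ by $V_\tau$ and $U_\nu$. All values stay in $[0,1]$. The error of a product is therefore at most $2^{-B}$ plus the sum of the errors of its factors. By induction, a monomial of degree $e\ge1$ has error at most $(e-1)2^{-B}$. Consequently
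\[
|U_\nu V_\tau-\xi^{M\nu+\tau}|\le dM^22^{-B}.
\]
Let $\tilde c_\alpha$ be $c_\alpha$ rounded toward zero to $B$ digits after the point. Then
\[
\Bigl|p(\xi)-\sum_\nu U_\nu\sum_\tau\tilde c_{M\nu+\tau}V_\tau\Bigr|
\le N^2\bigl(1+2^kdM^2\bigr)2^{-B}\le2dM^{2d+2}\,2^{k-B}\le2^{-k}.
\]

We evaluate this double sum exactly. The numbers $2^B\tilde c_\alpha$ and $2^BV_\tau$ are integers of modulus at most $2^b$, where $b=B+k=\cO_d(k)$. Moreover $\log N\le b\le N^{A'}$ for some $A'$ depending only on $d$ and $A$. By Theorem \ref{thm:linear}(b), all inner sums together cost $\cO_{d,A}(N^2b/\log N)$ gates. The monomials and the outer sum take $\cO_d(N)$ operations on integers with $\cO(b)$ digits. By Lemma \ref{lem:arith} they cost $\cO_{d,A}(Nb\log^cN)$ gates, which is absorbed in the previous bound. \qed

\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Let every $a_\alpha$ range over the numbers $2^{d+3}\epsilon\, i$ with integers $0\le i<2^{\lfloor n/2\rfloor}$. Since $\epsilon<2^{1-n}$, this gives $2^H$ polynomials of the form \eqref{eq:packing}, where $H=D^d\lfloor n/2\rfloor$. By orthogonality, the Chebyshev coefficients of a polynomial $g$ are bounded by $2^d\|g\|_\infty$. Hence any two of our polynomials are at distance at least $8\epsilon$.

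Suppose that each of them has a circuit of size at most $S$ with error at most $\epsilon$. We bring these circuits to a common format without adding gates. First, we keep exactly $n+c'$ input digits per coordinate, setting later digits to zero or adding unused inputs. The constant $c'$ is chosen from the Lipschitz bound so that the error grows by at most $\epsilon$. Next, we keep exactly $n$ output digits after the point, which costs another $\epsilon$. Only a bounded number of digits before the point can be nonzero, because $\cF$ is bounded.

The circuits now have the same $u=\cO(n)$ inputs and $v=\cO(n)$ outputs, and their error is at most $3\epsilon$. They therefore compute $2^H$ different maps. If $S\ge H$ there is nothing to prove. Otherwise $S\le n^{d+1}$, and \eqref{eq:count} gives $2S+v\ge c''H/\log n$ for a constant $c''>0$. Since $D\ge\log^2n$, we have $v=o(H/\log n)$, and the lemma follows. \qed

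\section{Further optimal bounds}\label{app:more}

The first result concerns exact computation and may be useful outside approximation theory.

\begin{corollary}\label{cor:field}
Let $A\ge1$.
\begin{enumerate}
\item[(a)] For $N$ large in terms of $A$, the bound of Theorem \ref{thm:linear}(a) is optimal up to a factor depending only on $A$, for every admissible $q$.
\item[(b)] Let $D,q\ge2$ and $\log q\le D^A$. Every polynomial over $\Z_q$ of degree less than $D$ is evaluated by a circuit of size $\cO_A(D\log q/\log D)$. For large $D$ and prime $q\ge D$, this order is optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $b=\lceil\log q\rceil$. For (a), use \eqref{eq:count} with $H=N^2\log q$ and $u=v=Nb$. If $S\le H$, the logarithm in \eqref{eq:count} is $\cO_A(\log N)$. Since $v=o(H/\log N)$, we get $S=\Omega_A(H/\log N)$.

For (b), use \eqref{eq:twoscale} over $\Z_q$, with $d=1$ and $M=\lceil\sqrt D\,\rceil$. The inner sums cost $\cO_A(D\log q/\log D)$ gates by Theorem \ref{thm:linear}(a). The other $\cO(M)$ operations cost $\cO_A(Mb\log^cD)$ gates, which is within the same bound. If $q\ge D$ is prime, the $q^D$ polynomials define different functions. The lower bound then follows as in (a), with $H=D\log q$ and $u=v=b$.
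\end{proof}

The second result treats a smaller class of functions. For $R,\sigma,\varrho>0$, let $\mathcal E$ consist of the restrictions to $[0,1]$ of the entire functions that are real on $\R$ and satisfy $|f(z)|\le R\exp(\sigma|z|^\varrho)$ on $\C$.

\begin{corollary}\label{cor:entire}
As $\epsilon\to0$, we have $\cK_\epsilon(\mathcal E)=\Theta(n^2/\log^2n)$, with constants depending on $R$, $\sigma$ and $\varrho$.
\end{corollary}

\begin{proof}
The class is uniformly bounded and uniformly Lipschitz on $[0,1]$. By Cauchy's inequalities, the $i$th Taylor coefficient at $0$ has modulus at most $R(e\sigma\varrho/i)^{i/\varrho}$ for $i\ge1$. Hence the Taylor polynomial of degree less than $M^2$ has error at most $\epsilon/2$ for some $M=\Theta(\sqrt{n/\log n})$. Lemma \ref{lem:poly}, with $k=n+\cO(1)$ and $A=3$, gives the upper bound.

For the lower bound, there is a constant $c'$ such that, for all $i\ge0$ and $z\in\C$,
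\[
|T_i(2z-1)|\le(4|z|+3)^i\le2^{c'i\log(i+1)}\exp(\sigma|z|^\varrho).
\]
Let $D=\lfloor\delta n/\log n\rfloor$ with a small constant $\delta>0$. For $i<D$, the factor $2^{c'i\log(i+1)}$ is then at most $2^{n/4}$. So for large $n$ all polynomials \eqref{eq:packing} with $d=1$ belong to $\mathcal E$, and Lemma \ref{lem:lower} applies.
\end{proof}

\end{document}
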